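# Sharp bounds for the first negative curvature direction of SYMMBK and conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When SYMMBK is applied to an indefinite Newton equation $Hy=b$ of order $n$, it yields one conjugate direction for each negative pivot. Fasano, Piermarini and Roma tested three ways of using these directions: summing them, taking the one with the most negative pivot, and taking the first one. We ask how much of $\lambda_{\min}(H)$ each rule retains when nothing is assumed about the conditioning of the conjugate basis. We work in exact arithmetic, with Bunch's pivoting.

The first two rules can retain an arbitrarily small fraction, already for $n=3$. The third satisfies a dimension-free bound in terms of the component of $b$ on the negative eigenspace. For Gaussian $b$ it retains, with probability at least $1-\delta$, a fraction at least $\delta^2/(500\,rM)$. Here $r$ counts the eigenvalues of modulus at most $|\lambda_{\min}|$, and $M=\min\{n,\lceil(\|H\|/|\lambda_{\min}|)^{1/2}\rceil\}$, so that $rM\le n^2$. The same Gaussian bound holds for the first negative curvature direction of unshifted conjugate gradients and MINRES. For fixed $\delta$ the order $1/(rM)$ is sharp, and no weighting of the negative directions improves it.

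As an application, we give a truncated Newton method with a randomly perturbed right-hand side and one Krylov run per iteration. On $C^2$ functions with a compact initial level set, almost surely all its limit points are second order critical.

**Keywords:** Large scale unconstrained optimization, Newton–Krylov methods, Negative curvature directions, SYMMBK, Second order critical points

## 1 Introduction

Consider the minimization of a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by the curvilinear scheme

$$x_{k+1}=x_k+t_k^2d_k+t_ks_k. \tag{1.1}$$

Here $d_k$ is a Newton-type direction and $s_k$ is a negative curvature direction. In the theory of McCormick [16] and of Moré and Sorensen [17], limit points are second order critical provided that, besides the usual descent conditions, the $s_k$ are bounded and

$$s_k^T\nabla^2f(x_k)s_k\to0\quad\Longrightarrow\quad\min\{0,\lambda_{\min}(\nabla^2f(x_k))\}\to0. \tag{1.2}$$

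Thus the curvature of $s_k$ must be controlled in size as well as in sign.

On large problems one would like to obtain $s_k$ from the Krylov run which solves the Newton equation $Hy=b$. A Ritz vector can be assembled by storing the Lanczos basis [15] or by generating it twice [11]. Both costs are avoided in [8, 10], where conjugate directions are used instead.

Fasano, Piermarini and Roma [9] develop this idea for SYMMBK [4]. The method generates a matrix $G$, with columns $G_{(j)}$, such that $D=G^THG$ is diagonal. They consider the directions

$$\sum_{j\,:\,D_{jj}<0}a_jG_{(j)}. \tag{1.3}$$

By their Proposition 6.1, after $n$ inner iterations the Rayleigh quotient of (1.3) is at most

$$\frac{1}{n_-\,\kappa(G)^2}\cdot\frac{\min_j a_j^2}{\max_j a_j^2}\cdot\lambda_{\min}(H). \tag{1.4}$$

Here $n_-$ is the number of negative eigenvalues and $\kappa(G)$ is the condition number of $G$. Their Proposition 6.6 gives an analogue for truncated runs, with a Ritz value in place of $\lambda_{\min}(H)$.

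Three choices are tested in [9]: the whole sum (TN-NC1), the column with the most negative $D_{jj}$ (TN-NC2), and the first column with $D_{jj}<0$ (TN-NC3). The last appears to be the most effective. Yet (1.4) vanishes for it as soon as $n_-\ge2$. This suggests the question studied here.

*How much of $\lambda_{\min}(H)$ does the first negative direction retain, and can another choice of the coefficients $a_j$ guarantee more?*

Conjugate gradient (CG) solvers have long been stopped at their first negative curvature direction [5], but the results we know leave its quality open.

Liu and Roosta [13, 14] determine when MINRES detects nonpositive curvature, and bound the number of iterations this takes. Royer, O'Neill and Wright [19], building on [12], obtain curvature at most $-\varepsilon/2$ when $\lambda_{\min}(H)<-\varepsilon$. They use a separate randomized run on a shifted matrix, with $\varepsilon$ prescribed. Dragomir, Jiang, Sun and Boumal [6] randomize unshifted CG within a trust-region method, and obtain complexity bounds when the critical points are uniformly nondegenerate. They note that CG may leave a saddle along an almost flat direction, and add a gradient step for this reason. We are not aware of a bound for the unshifted first direction in terms of $\lambda_{\min}(H)$ and $n$ alone.

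The contributions of this paper are the following.

- With Bunch's pivoting, the first negative direction satisfies a deterministic bound which is sharp up to a constant. It involves the component of $b$ on the negative eigenspace, but neither $n$ nor $\kappa(G)$ (Proposition 3.2). The other two rules admit no such bound (Proposition 4.1).
- For Gaussian $b$, at any fixed confidence level, the first direction of SYMMBK, CG or MINRES retains a fraction of $\lambda_{\min}(H)$ of order at least $1/(rM)\ge1/n^2$ (Proposition 5.3). This holds for every symmetric $H$ with a negative eigenvalue.
- That order is optimal among all directions (1.3), even if the coefficients are chosen with full knowledge of $H$ and $b$ (Proposition 6.1).
- If the right-hand side is perturbed at the level of the forcing term, one truncated run per iteration gives second order limit points almost surely, on a compact level set. Convergence remains quadratic at nondegenerate minimizers with locally Lipschitz Hessian (Proposition 7.1).

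Section 2 recalls SYMMBK. Sections 3 and 4 compare the three rules for a given $b$. Sections 5 and 6 treat random right-hand sides, and Section 7 contains the application. Arithmetic is exact throughout, and no numerical experiments are reported.

We write $\|\cdot\|$ for the Euclidean norm and $\rho(u)=u^THu/\|u\|^2$. The spectral projector of $H$ for a set $S\subset\mathbb R$ is $P_S$. The space of real polynomials of degree less than $j$ is $\mathcal P_j$, and $\mathcal K_j=\{\psi(H)b:\psi\in\mathcal P_j\}$.

## 2 Preliminaries

In Sections 2–6, $H$ is symmetric, $\theta=-\lambda_{\min}(H)>0$, and $P_{(-\infty,0)}b\ne0$. We fix a unit vector $v$ with $Hv=-\theta v$, and set

$$P=P_{[-\theta,\theta]},\qquad r=\operatorname{rank}P,\qquad M=\min\Big\{n,\ \big\lceil\sqrt{\|H\|/\theta}\,\big\rceil\Big\}.$$

The Lanczos process starts from $q_1=b/\|b\|$ and generates orthonormal vectors with

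$$Hq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1},\qquad \beta_0=0,\quad\beta_j\ge0.$$

It ends at the first $j\ge1$ with $\beta_j=0$. Let $T_j$ be the tridiagonal matrix obtained after $j$ steps. By our assumption on $b$, the final matrix $T$ has a negative eigenvalue. Hence there is a first index $J$ for which $T_J$ is not positive definite.

Set $\mu_1=\alpha_1$ and $p_1=q_1$. As long as $\mu_j\ne0$, let

$$\mu_{j+1}=\alpha_{j+1}-\frac{\beta_j^2}{\mu_j},\qquad p_{j+1}=q_{j+1}-\frac{\beta_j}{\mu_j}p_j. \tag{2.1}$$

By induction,

$$Hp_j=\mu_jq_j+\beta_jq_{j+1},\qquad p_j^THp_j=\mu_j,\qquad \|p_{j+1}\|^2=1+\frac{\beta_j^2}{\mu_j^2}\|p_j\|^2. \tag{2.2}$$

We have $\mu_j>0$ for $j<J$, and $\mu_J\le0$. Up to scaling, $p_J$ is the only nonzero vector of $\mathcal K_J$ which is $H$-conjugate to $\mathcal K_{J-1}$. It is therefore the first nonpositive curvature direction of CG. It is also, up to scaling, the residual at which MINRES detects nonpositive curvature [13, Theorem 1].

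SYMMBK computes $T=SBS^T$, where $S$ is block unit lower triangular and $B$ is block diagonal with blocks of order one or two. We use Bunch's pivoting rule [2]. Let $c_0=(\sqrt5-1)/2$, and let $\sigma>0$ bound the moduli of the entries of $T$; any $\sigma\ge\|H\|$ will do. The leading entry $\mu_j$ of the current Schur complement is accepted as a $1\times1$ pivot if

$$|\mu_j|\ge c_0\beta_j^2/\sigma. \tag{2.3}$$

Otherwise the pivot is the block $B_j=\begin{pmatrix}\mu_j&\beta_j\\ \beta_j&\alpha_{j+1}\end{pmatrix}$, and then

$$|\mu_j|\le c_0\beta_j,\qquad\det B_j\le-(1-c_0)\beta_j^2<0. \tag{2.4}$$

As long as all previous pivots are $1\times1$, this $\mu_j$ agrees with (2.1).

As in [9], diagonalize each block orthogonally, so that $B=XDX^T$. Set $G=QS^{-T}X$, where $Q$ contains the Lanczos vectors. The **first negative direction** $z$ is the first column $G_{(j)}$ with $D_{jj}<0$. Let $J_0\le J$ be the index at which the first pivot other than a positive $1\times1$ pivot begins.

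**Lemma 2.1.** *The vector $z$ belongs to the pivot which begins at $J_0$. Moreover,*

$$z\in\mathcal K_{J+1},\qquad\|z\|\le\|p_{J_0}\|,\qquad\rho(z)\le\tfrac12\rho(p_J).$$

*Proof.* Write $j=J_0$, and suppose first that the pivot is $1\times1$. Then $j=J$. If $\mu_j=0$, then (2.3) gives $\beta_j=0$, so $T=T_j$ is positive semidefinite, which is impossible. Hence $\mu_j<0$ and $z=p_J$.

Suppose now that the pivot is $2\times2$. By (2.4), $B_j$ has exactly one negative eigenvalue $\lambda_-$. The corresponding two columns of $QS^{-T}$ are $p_j$ and $q_{j+1}$. Thus $z=xp_j+yq_{j+1}$, with $x^2+y^2=1$ and $z^THz=\lambda_-$. Since $p_j\perp q_{j+1}$ and $\|p_j\|\ge1$, we get $\|z\|\le\|p_j\|$. Consequently $\rho(z)\le\lambda_-/\|p_j\|^2$.

If $\mu_j\le0$, then $J=j$ and $\lambda_-\le\mu_j$, so $\rho(z)\le\rho(p_J)$.

If $\mu_j>0$, then $J=j+1$ and $l=\beta_j/\mu_j\ge1$. Testing $B_j$ on $(-l,1)^T$ gives $\lambda_-\le\mu_J/(1+l^2)$. Finally, $(1+l^2)\|p_j\|^2\le2\|p_J\|^2$ by (2.2). □

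**Observation 2.2.** Lemma 2.1 and the results of Sections 5–7 use only two properties of the pivoting rule. One is (2.4), and the other is that a zero pivot is accepted only if $\beta_j=0$. These results therefore persist if $c_0/\sigma$ is replaced by smaller positive numbers depending on $j$. Modified pivoting tests for Newton's equation are studied in [3].

## 3 Assessing the first negative direction

Write $p_j=\varphi_j(H)b$, where $\varphi_j$ has degree $j-1$. For $0<\tau\le\theta$ define

$$\omega(\tau)=\frac{\|P_{(-\infty,-\tau]}\,b\|^2}{\|P_{(-\infty,\tau)}\,b\|^2}.$$

In particular, $\omega(\theta)\ge(v^Tb)^2/\|b\|^2$. The first direction is special because, up to step $J$, the iteration can only favour the negative part of the spectrum over the part near zero. This amplification is also used in [6].

**Lemma 3.1.** *The following inequalities hold.*

1. $\|Hp_j\|^2\ge\tau^2\omega(\tau)\|p_j\|^2$ *for $j\le J$ and $0<\tau\le\theta$.*
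2. $\|p_J\|^2\le2\varphi_J(-\theta)^2\|Pb\|^2$.
3. *For $j<J$, the Galerkin solution $y_j\in\mathcal K_j$ of $Hy=b$ satisfies $\|b-Hy_j\|\ge|v^Tb|$.*

*Proof.* Let $j\le J$ and let $\zeta\in\mathbb C$ be a zero of $\varphi_j$. Then $p_j=(H-\zeta I)u$, where $u\ne0$ lies in the complexification of $\mathcal K_{j-1}$. By (2.2),

$$0=u^*Hp_j=\|Hu\|^2-\zeta\,u^*Hu.$$

Since $T_{j-1}$ is positive definite, $u^*Hu>0$, and hence $\zeta>0$. Comparing the linear factors of $\varphi_j$ gives

$$|\varphi_j(\lambda)|\le|\varphi_j(-\tau)|\le|\varphi_j(\lambda')|\qquad\text{for }|\lambda|\le\tau,\ \ \lambda'\le-\tau. \tag{3.1}$$

(1) Let $U_-$, $U_0$ and $U_+$ be the squared norms of the components of $p_j$ for $(-\infty,-\tau]$, $(-\tau,\tau)$ and $[\tau,\infty)$. By (3.1),

$$\frac{\|Hp_j\|^2}{\|p_j\|^2}\ge\tau^2\frac{U_-+U_+}{U_-+U_0+U_+}\ge\tau^2\frac{U_-}{U_-+U_0}\ge\tau^2\omega(\tau).$$

(2) We have $0\ge p_J^THp_J\ge\theta\|(I-P)p_J\|^2-\theta\|Pp_J\|^2$. Hence $\|p_J\|^2\le2\|Pp_J\|^2$. Now apply (3.1) with $\tau=\theta$.

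(3) The residual is $\psi(H)b$, where $\psi(\lambda)=\det(I-\lambda T_j^{-1})$. Since $T_j$ is positive definite, $\psi(-\theta)\ge1$. □

The pivoting rule converts the bound on $\|Hp_j\|$ into a bound on curvature.

**Proposition 3.2.** *With the rule (2.3), for every $0<\tau\le\theta$,*

$$\rho(z)\le-\frac{\tau^2\omega(\tau)}{8\sigma}. \tag{3.2}$$

*In particular,*

$$\rho(z)\le-\frac{(v^Tb)^2}{\|b\|^2}\cdot\frac{\lambda_{\min}(H)^2}{8\sigma}.$$

*Proof.* Let $j=J_0$. By Lemmas 2.1 and 3.1, it suffices to show that

$$\|Hp_j\|^2=\mu_j^2+\beta_j^2\le8\sigma\,|z^THz|.$$

Suppose the pivot is $1\times1$. Then $z^THz=\mu_j$ and $\beta_j^2\le\sigma|\mu_j|/c_0$. The previous pivot, if there is one, also passed (2.3), so (2.1) gives $|\mu_j|\le\sigma+\sigma/c_0$. Thus

$$\mu_j^2+\beta_j^2\le(1+2/c_0)\,\sigma|\mu_j|<5\sigma|\mu_j|.$$

Suppose the pivot is $2\times2$. The entries of $B_j$ have modulus at most $\sigma$, so its positive eigenvalue is at most $2\sigma$. By (2.4),

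$$|z^THz|\ge\frac{(1-c_0)\beta_j^2}{2\sigma},\qquad\mu_j^2+\beta_j^2\le(1+c_0^2)\beta_j^2.$$

It remains to note that $2(1+c_0^2)/(1-c_0)<8$. □

**Observation 3.3.** Along a sequence of systems with $\sigma$ bounded and $|v^Tb|/\|b\|$ bounded away from zero, the directions $\pm z/\|z\|$ satisfy (1.2). It is not necessary to perform $n$ inner iterations. By Lemma 3.1(3), a residual test with tolerance below $|v^Tb|$ cannot stop the run before $z$ is found.

If $H$ has no eigenvalue in $(-\tau,\tau)$, then $\omega(\tau)=1$. In that case (3.2) is independent of the size of the negative component of $b$.

**Observation 3.4.** The bound (3.2) is sharp up to a constant. Fix $0<\omega\le1/2$ and $\sigma\ge\theta$, and take

$$H=\operatorname{diag}(-\theta,a),\qquad b=(\sqrt\omega,\sqrt{1-\omega})^T,\qquad0\le a\le\bar a=\frac{\omega\theta}{1-\omega}.$$

Then $\mu_1=-\omega\theta+(1-\omega)a$ and $\beta_1^2=\omega(1-\omega)(\theta+a)^2\le2\omega\theta^2$. The quantity $\mu_1+c_0\beta_1^2/\sigma$ is negative at $a=0$ and positive at $a=\bar a$. At a zero between them we have $z=b$, $\omega(\theta)=\omega$ and

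$$\rho(z)\ge-2c_0\,\omega\theta^2/\sigma.$$

At $a=\bar a$ the CG direction has $\rho(p_J)=0$, so the $2\times2$ pivots are essential for (3.2). The example also shows that the best Rayleigh quotient among the columns of $G$ can be far from the smallest Ritz value. Hence the second assertion of [9, Lemma 6.5] does not hold in general.

## 4 The other two selection rules

Beyond step $J$ the polynomials $\varphi_j$ may have negative zeros, and Lemma 3.1 no longer applies. A very negative pivot may then belong to a very long vector.

**Proposition 4.1.** *Let $H=\operatorname{diag}(-1,\,-1+\varepsilon^2,\,\varepsilon^3)$. Fix $\sigma\ge1$ and a unit vector $b$ without zero entries, and put $\omega=b_1^2+b_2^2$. For small $\varepsilon>0$ all pivots are $1\times1$, and $\mu_3<\mu_1<0<\mu_2$. As $\varepsilon\to0$,*

$$\rho(z)\to-\omega,\qquad\text{whereas}\qquad\rho(a_1p_1+a_3p_3)=O(\varepsilon^2)$$

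*whenever $a_3\ne0$ and $a_1/a_3$ stays bounded. This covers the most negative pivot ($a_1=0$), the sum with $|a_j|=1$, and the sum with the Newton coefficients $|a_j|=|b^Tp_j/\mu_j|$.*

*Proof.* We have $\mu_1\to-\omega$ and $\beta_1^2\to\omega(1-\omega)$, so the first pivot passes (2.3). Let $\lambda_1,\lambda_2,\lambda_3$ be the diagonal entries of $H$. The Cauchy–Binet and Vandermonde formulas give

$$\beta_1^2\det T_2=\sum_{i<j}b_i^2b_j^2\lambda_i\lambda_j(\lambda_i-\lambda_j)^2=-\omega(1-\omega)\varepsilon^3+O(\varepsilon^4),$$

$$\beta_1^2\beta_2=|\det(b,Hb,H^2b)|=|b_1b_2b_3|\,\varepsilon^2(1+o(1)).$$

Hence $\mu_2=\det T_2/\mu_1\sim\varepsilon^3/\omega$, while $\beta_2^2$ has order $\varepsilon^4$. So the second pivot also passes (2.3), and $\mu_3=\det H/\det T_2\to-1$.

By (2.2), $\|p_3\|\ge\beta_2/\mu_2$, which has order $1/\varepsilon$. With $a=a_1/a_3$,

$$|\rho(ap_1+p_3)|\le\frac{a^2|\mu_1|+|\mu_3|}{(\|p_3\|-|a|)^2}=O(\varepsilon^2).$$

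For the Newton coefficients, $|a_1|\to1/\omega$ and $|a_3|=\beta_1\beta_2/|\mu_1\mu_2\mu_3|\to\infty$. Finally, $z=b$. □

In this example $n$, $b$, $\|H\|$ and $\lambda_{\min}(H)$ are all fixed. Bounded multiples of the summed direction, or of the direction with the most negative pivot, violate (1.2) as $\varepsilon\to0$. Since this happens for almost every $b$, randomizing the right-hand side does not help these rules.

## 5 Theoretical results for random right-hand sides

The bound (3.2) is quadratic in $\theta$, and Observation 3.4 shows that this cannot be avoided for every $b$. We now show that the unfavourable right-hand sides are rare. The idea is to vary only the component of $b$ along $v$.

Write $b=b'+tv$ with $b'\perp v$ fixed, and put $w=t^2$. On polynomials define the bilinear form

$$[\varphi,\psi]_w=b^T\varphi(H)H\psi(H)b=[\varphi,\psi]_0-\theta w\,\varphi(-\theta)\psi(-\theta). \tag{5.1}$$

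The associated quadratic form decreases with $w$. Set $w_0=\infty$, and for $j\ge1$ define the *thresholds*

$$w_j=\min\{w\ge0:\ [\cdot,\cdot]_w\text{ is not positive definite on }\mathcal P_j\}.$$

They depend only on $H$, $v$ and $b'$, and they are nonincreasing. Also $w_j=0$ for $j\ge n$, since some nonzero $\psi\in\mathcal P_n$ satisfies $\psi(H)b'=0$. For $t\ne0$, the index $J$ is determined by

$$w_J\le w<w_{J-1}.$$

The next lemma shows that $p_J$ is flat only if $w$ is close to an end of this interval. It is a form of Uvarov's formula for orthogonal polynomials under the addition of a point mass [20]. We prove it directly, because (5.1) may be indefinite or degenerate.

**Lemma 5.1.** *Let $t\ne0$. With the conventions $1/0=\infty$ and $1/\infty=0$,*

$$p_J^THp_J\le-\theta\,\varphi_J(-\theta)^2\left(\frac1{w-w_J}+\frac1{w_{J-1}-w}\right)^{-1}, \tag{5.2}$$

*and equality holds if $w_J>0$. Consequently, with $\Delta(t)=\min_{j\ge1}|t^2-w_j|$,*

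$$\max\{\rho(z),\rho(p_J)\}\le-\frac{\theta\,\Delta(t)}{8\|Pb\|^2}. \tag{5.3}$$

*Proof.* The form $[\cdot,\cdot]_w$ is positive definite on $\mathcal P_{J-1}$. Let

$$K=\max\{\psi(-\theta)^2:\ \psi\in\mathcal P_{J-1},\ [\psi,\psi]_w\le1\},$$

so that $K=0$ if $J=1$. By (5.1), $[\cdot,\cdot]_{w+h}$ is positive definite on $\mathcal P_{J-1}$ exactly when $\theta hK<1$. Therefore $\theta K=1/(w_{J-1}-w)$.

By (2.2), $[\varphi_J,\psi]_w=0$ for all $\psi\in\mathcal P_{J-1}$. Hence, for $0\le h\le w$,

$$
\begin{aligned}
\min_{\psi\in\mathcal P_{J-1}}[\varphi_J+\psi,\varphi_J+\psi]_{w-h}
&=\mu_J+\min_{\psi\in\mathcal P_{J-1}}\Big\{[\psi,\psi]_w+\theta h\big(\varphi_J(-\theta)+\psi(-\theta)\big)^2\Big\}\\
&=\mu_J+\frac{\theta h\,\varphi_J(-\theta)^2}{1+\theta hK}.
\end{aligned}
$$

The form $[\cdot,\cdot]_{w-h}$ is positive definite on $\mathcal P_J$ exactly when this minimum is positive. At $h=w-w_J$ the minimum is therefore nonpositive, which is (5.2). If $w_J>0$, the minimum is positive for slightly larger $h$, and equality follows by continuity.

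The last factor in (5.2) is at least $\Delta(t)/2$. Lemma 3.1(2) then gives $\rho(p_J)\le-\theta\Delta(t)/(4\|Pb\|^2)$, and Lemma 2.1 gives (5.3). □

It remains to show that the thresholds cannot be dense.

**Lemma 5.2.** *We have $w_{j+M}\le w_j/9$ for all $j\ge1$. Moreover, for every $h>0$, the set $\{t\in\mathbb R:\Delta(t)\le h\}$ has Lebesgue measure at most $7\sqrt{Mh}$.*

*Proof.* If $M=n$, then $w_{j+M}=0$. Otherwise $M^2\ge\|H\|/\theta$. Let $\mathcal T_M$ be the Chebyshev polynomial of degree $M$, and put $F(\lambda)=\mathcal T_M(1-2\lambda/\|H\|)$.

We have $|F|\le1$ on $[0,\|H\|]$ and $F\ge1$ on $(-\infty,0]$. Hence $\lambda F(\lambda)^2\le\lambda$ on the whole spectrum of $H$. Also

$$F(-\theta)\ge1+2M^2\theta/\|H\|\ge3.$$

Choose a nonzero $\psi\in\mathcal P_j$ with $[\psi,\psi]_{w_j}\le0$. Then $F\psi$ is a nonzero element of $\mathcal P_{j+M}$, and

$$[F\psi,F\psi]_{w_j/9}\le[\psi,\psi]_{w_j}\le0.$$

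This proves the first assertion.

For the second, the thresholds $w_j\le2Mh$ contribute only points with $|t|\le\sqrt{3Mh}$. Each larger threshold contributes two intervals, each of length

$$\sqrt{w_j+h}-\sqrt{w_j-h}\le h\sqrt{2/w_j}.$$

Split the indices into their $M$ residue classes modulo $M$, and sum a geometric series in each class. This gives

$$\sum_{j\ge1\,:\,w_j>2Mh}w_j^{-1/2}\le\frac{3M}{2\sqrt{2Mh}}.$$

The total measure is thus at most $(2\sqrt3+3)\sqrt{Mh}<7\sqrt{Mh}$. □

**Proposition 5.3.** *Let $H$ be any symmetric matrix with a negative eigenvalue. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $0<\delta<1$.*

1. *If $b=\bar b+\nu\xi$, with $\bar b\in\mathbb R^n$ and $\nu>0$ fixed, then with probability at least $1-\delta$,*
$$\max\{\rho(z),\rho(p_J)\}\le\frac{\delta^2\nu^2}{72\,M\|Pb\|^2}\,\lambda_{\min}(H).$$

2. *If $b=\xi$, then with probability at least $1-\delta$,*
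$$\max\{\rho(z),\rho(p_J)\}\le\frac{\delta^2}{500\,rM}\,\lambda_{\min}(H)\le\frac{\delta^2}{500\,n^2}\,\lambda_{\min}(H). \tag{5.4}$$

*Proof.* Condition on $b'$. This fixes the thresholds, and $t$ remains Gaussian.

(1) The density of $t$ is at most $1/(\nu\sqrt{2\pi})$. By Lemma 5.2, the probability that $\Delta(t)\le h$ is at most $3\sqrt{Mh}/\nu$. Take $h=\delta^2\nu^2/(9M)$ and use (5.3).

(2) Put $\varepsilon=\delta^2/500$ and $W=\|Pb'\|^2$, so that $\mathbb EW=r-1$. If (5.4) fails, then (5.3) gives

$$\Delta(t)\le\frac{8\varepsilon(t^2+W)}{rM}.$$

For each integer $l\ge1$, apply Lemma 5.2 on the set $l-1\le|t|<l$. The conditional probability of failure is at most

$$\sum_{l\ge1}\frac{e^{-(l-1)^2/2}}{\sqrt{2\pi}}\cdot7\sqrt{\frac{8\varepsilon(l^2+W)}r}.$$

By Jensen's inequality, $\mathbb E\sqrt{(l^2+W)/r}\le l$. Since $\sum_{l\ge1}l\,e^{-(l-1)^2/2}<2.7$, the probability of failure is less than $22\sqrt\varepsilon<\delta$. □

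**Observation 5.4.** Suppose the run is limited to $m$ inner iterations. On the event $J\le m$ only $w_1,\dots,w_m$ matter, and for these thresholds the measure bound of Lemma 5.2 holds with $m$ in place of $M$. Hence, for Gaussian $b$, the probability that $z$ is found and

$$\rho(z)>\frac{\delta^2}{500\,rm}\,\lambda_{\min}(H)$$

is at most $\delta$. This has the same factor $1/m$ as [9, Proposition 6.6]. However, $r$ takes the place of the squared condition number of $G$, and the smallest eigenvalue of $H$ takes the place of the Ritz value.

## 6 Optimality with respect to the coefficients $\{a_j\}$

We now show that both factors $r$ and $M$ in (5.4) are necessary, simultaneously and for any relation between their sizes. The construction uses Wishart matrices. They serve as hard instances for matrix-vector algorithms in [1], and their bidiagonal model is applied to CG and MINRES in [18].

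We use the following classical facts. Let $Y$ be an $(N+2)\times N$ matrix of independent standard Gaussians, and let $A=Y^TY$. Then $\mathbb E\operatorname{tr}A^{-1}=N$ and $\mathbb E\|Y\|\le\sqrt{N+2}+\sqrt N$. Next, run the Lanczos process and (2.1) on $A$, from a nonzero vector independent of $A$, and mark the resulting quantities with a hat. By the bidiagonal model (see [7]), the variables

$$\hat\mu_j\sim\chi^2_{N+3-j},\qquad\hat\gamma_j:=\hat\beta_j^2/\hat\mu_j\sim\chi^2_{N-j}\qquad(1\le j<N) \tag{6.1}$$

are mutually independent.

**Proposition 6.1.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. For all integers $N\ge C$ and $r_0\ge1$ there is a symmetric matrix $H$ of order $n=N+r_0$, with exactly one negative eigenvalue and with*

$$r_0\le r\le r_0+C,\qquad N/C\le M\le CN,$$

*such that, for standard Gaussian $b$, with probability at least $1-\delta$,*

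$$\rho(u)\ge\frac{C}{r_0N}\,\lambda_{\min}(H)\qquad\text{for all nonzero }u\in\mathcal K_{J+1}. \tag{6.2}$$

*On this event (6.2) holds for $p_J$ and for every nonzero direction (1.3), whatever the coefficients and the number of inner iterations.*

*Proof.* We first take $H$ random, of the form

$$H=\operatorname{diag}(-\theta,\ 0_{r_0-1},\ A),\qquad b=(t,\ b_0,\ \xi),$$

with $A$ as above and $\theta$ to be chosen. The constants below depend only on $\delta$, and $N$ is assumed large in terms of $\delta$.

Here $[\varphi,\psi]_0=\xi^T\varphi(A)A\psi(A)\xi$. Let $\Phi_1,\dots,\Phi_N$ be the orthonormal polynomials of this form, with $\deg\Phi_j=j-1$ and $\Phi_j(0)>0$.

*Step 1: the values $\Phi_j(0)$.* Run the Lanczos process on $(A,\xi)$. Write $\hat q_j=\hat\psi_j(A)\hat q_1$ and $\hat p_j=\hat\varphi_j(A)\hat q_1$, and put $u_j=\hat\psi_j(0)$. Reading (2.1) and (2.2) as polynomial identities at zero gives

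$$u_{j+1}=-\frac{\hat\mu_j}{\hat\beta_j}u_j,\qquad u_{j+1}\hat\varphi_{j+1}(0)=u_{j+1}^2+u_j\hat\varphi_j(0).$$

Therefore

$$u_j^2=\prod_{i<j}\frac{\hat\mu_i}{\hat\gamma_i},\qquad\Phi_j(0)=\frac{u_1^2+\dots+u_j^2}{|u_j|\,\|\xi\|\sqrt{\hat\mu_j}}. \tag{6.3}$$

The logarithm of a $\chi^2_k$ variable has mean $\log k+O(1/k)$ and variance $O(1/k)$. By (6.1), the independent variables $\log(\hat\mu_i/\hat\gamma_i)$, for $i\le N/2$, have mean and variance $O(1/N)$. Kolmogorov's maximal inequality shows that $\max_{j\le N/2}|\log u_j^2|$ is bounded in probability, uniformly in $N$. By Chebyshev's inequality and a union bound, so are $\max_{j\le N/2}|\log(\hat\mu_j/N)|$ and $|\log(\|\xi\|^2/N)|$.

Combine these facts with (6.3), with Markov's inequality, and with $\|A\|\ge\hat\mu_1$. We obtain a constant $C_1\ge1$ and an event $\mathcal E$, of probability at least $1-\delta$, on which

$$\frac N{C_1}\le\|A\|\le C_1N,\qquad\operatorname{tr}A^{-1}\le C_1N, \tag{6.4}$$

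$$\frac j{C_1N}\le\Phi_j(0)\le\frac{C_1j}N\quad(j\le N/2),\qquad\frac1{C_1}\le w\le C_1,\qquad w+\|b_0\|^2\ge\frac{r_0}{C_1}. \tag{6.5}$$

This event does not involve $\theta$. Set $\theta=100\,C_1^3/N$ and $R=\exp(100\,C_1^4)$. In Steps 2 and 3 we work on $\mathcal E$.

*Step 2: the threshold is only just crossed.* The zeros $\zeta_i$ of $\Phi_j$ are the Ritz values of $A$ after $j-1$ Lanczos steps from $A^{1/2}\xi$. By interlacing, they are positive and $\sum_i1/\zeta_i\le\operatorname{tr}A^{-1}$. Hence

$$1\le\frac{\Phi_j(-\theta)}{\Phi_j(0)}=\prod_i\Big(1+\frac\theta{\zeta_i}\Big)\le R. \tag{6.6}$$

By (5.1), for $j\le N$ the form $[\cdot,\cdot]_w$ is positive definite on $\mathcal P_j$ exactly when

$$\theta w\sum_{i\le j}\Phi_i(-\theta)^2<1.$$

For large $N$ we have $\sum_{i\le N/3}i^2\ge N^3/100$. So (6.5) and (6.6) imply $J\le N/3$, and in particular $J+1\le N/2$.

Define $x,y\in\mathbb R^{J+1}$ by $x_j=\Phi_j(0)$ and $y_j=\Phi_j(-\theta)$. Put $\varepsilon=\theta w\|y\|^2-1$. The definition of $J$, with (6.5) and (6.6), gives

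$$0\le\varepsilon\le\theta w\,(y_J^2+y_{J+1}^2)\le C_2/N$$

for a constant $C_2$.

*Step 3: every negative direction is long.* Let $u=\psi(H)b$, with $\psi=\sum_{j\le J+1}c_j\Phi_j$. Then

$$u^THu=\|c\|^2-\theta w\,(y^Tc)^2.$$

We may assume that this is negative. After rescaling, $c=y/\|y\|+e$ with $e\perp y$, and $u^THu=\|e\|^2-\varepsilon$. Thus $\|e\|^2<\varepsilon$ and $u^THu\ge-\varepsilon$.

Moreover $\psi(-\theta)=\|y\|$. By (6.6), for large $N$,

$$\psi(0)=x^Tc\ge\frac{\|y\|}R-\|y\|\sqrt\varepsilon\ge\frac{\|y\|}{2R}.$$

Since $\|y\|^2\ge1/(\theta w)$, it follows from (6.5) that

$$\|u\|^2\ge w\,\psi(-\theta)^2+\|b_0\|^2\psi(0)^2\ge\frac{r_0}{4R^2C_1^2\,\theta}.$$

Therefore $\rho(u)\ge-4R^2C_1^2C_2\,\theta/(r_0N)$, which is (6.2).

*Step 4: a deterministic matrix.* By Fubini's theorem, some realization of $A$ gives $\mathcal E$ conditional probability at least $1-\delta$. This realization satisfies (6.4), so $M$ is comparable to $N$. It has at most $\theta\operatorname{tr}A^{-1}\le100\,C_1^4$ eigenvalues in $[0,\theta]$, which gives the bounds on $r$.

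Finally, $H$ has one negative eigenvalue, so $D=G^THG$ never has more than one negative entry. Every direction (1.3) is thus a multiple of $z$, and $z\in\mathcal K_{J+1}$ by Lemma 2.1. □

**Observation 6.2.** Take $N$ and $r_0$ close to $n/2$. Propositions 5.3 and 6.1 then answer the question of the Introduction. For Gaussian $b$ and any fixed confidence level, the largest fraction of $\lambda_{\min}(H)$ which a rule of the form (1.3) can guarantee in dimension $n$ has exact order $n^{-2}$. The first negative direction attains this order, whereas the rules in Proposition 4.1 guarantee no positive fraction. Even the Ritz vector at step $J$ or $J+1$ has no better worst case.

This ranking agrees with the one observed in [9, Section 9.4], although a worst-case result does not by itself account for behaviour on a test set.

## 7 A truncated Newton method based on the first negative direction

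A truncated Newton method tolerates a residual of size $\eta_k\|\nabla f(x_k)\|$, where $\eta_k$ is the forcing term. We spend this tolerance on a random perturbation of the right-hand side, so that Proposition 5.3(1) applies.

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Fix $\bar\eta\in(0,1/4]$, $\gamma\in(0,1/2)$ and $c_1,c_2>0$. Iteration $k$ has four steps.

1. **Perturbation.** Set $\eta_k=\bar\eta$ if $k=0$ or $s_{k-1}\ne0$, and $\eta_k=\min\{\bar\eta,\|g_k\|\}$ otherwise. Set $\nu_k=\eta_k\|g_k\|/\sqrt n$ if $g_k\ne0$, and $\nu_k=1$ otherwise. Draw a fresh standard Gaussian vector $\xi_k$, conditioned on $\|\xi_k\|^2\le4n$. Put $b_k=-g_k+\nu_k\xi_k$.

2. **Inner iterations.** Run SYMMBK on $H_ky=b_k$. Stop when the residual norm is at most $\nu_k/4$, or at the first pivot which is not a positive $1\times1$ pivot. Let $y_k$ be the last iterate obtained from positive $1\times1$ pivots, or zero if there is none.

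3. **Directions.** If a negative direction $z_k$ was found, set $s_k=\pm|\rho(z_k)|^{1/2}z_k/\|z_k\|$, with $g_k^Ts_k\le0$. Otherwise set $s_k=0$. If $g_k^Ty_k\le-c_1\|g_k\|^3$ and $\|y_k\|^2\le c_2\|g_k\|$, set $d_k=y_k$. Otherwise set $d_k=-g_k$.

4. **Linesearch** (as in [16, 17]). Put $m_k=g_k^Td_k+\frac12s_k^TH_ks_k$. Apply (1.1) with the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that $f(x_{k+1})\le f(x_k)+\gamma t_k^2m_k$.

There is no shift and no second Krylov run. The direction $z_k$ is a combination of at most two current vectors, so no basis is stored.

**Proposition 7.1.** *Let $f\in C^2(\mathbb R^n)$, and suppose that $\{x:f(x)\le f(x_0)\}$ is compact. Then, almost surely, the following hold.*

1. *Every limit point $x^*$ of $\{x_k\}$ has $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ positive semidefinite.*
2. *If $\nabla^2f$ is positive definite at a limit point $x^*$ and Lipschitz continuous near it, then $x_k\to x^*$ Q-quadratically.*

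*Proof.* The vectors $x_k$, $d_k$ and $s_k$ stay bounded. Since $g_k^Ts_k\le0$, Taylor's formula gives

$$f(x_k+t^2d_k+ts_k)\le f(x_k)+t^2m_k+o(t^2)\qquad(t\downarrow0),$$

uniformly in $k$. If $m_k=0$, then $d_k=s_k=0$. Hence the linesearch always terminates.

For each $\varepsilon>0$, the steps with $m_k\le-\varepsilon$ have $t_k$ bounded away from zero, and so decrease $f$ by a fixed amount. It follows that $m_k\to0$. By Step 3,

$$g_k^Td_k\le-\min\{c_1\|g_k\|^3,\|g_k\|^2\},\qquad s_k^TH_ks_k=-\|s_k\|^4.$$

Thus $g_k$, $d_k$, $s_k$ and $x_{k+1}-x_k$ all tend to zero. With $\theta_k=-\lambda_{\min}(H_k)$, we also get $\theta_{k+1}-\theta_k\to0$.

(1) Condition on the first $k$ iterations and suppose $\theta_k>0$. Let $v$ be a unit eigenvector of $H_k$ for $-\theta_k$. For an unconditioned Gaussian $\xi_k$, each of the following events has probability at most $1/4$:

- $\|\xi_k\|^2>4n$;
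- $|v^Tb_k|\le\nu_k/4$;
- the bound of Proposition 5.3(1) fails for $\delta=1/4$.

So, for the conditioned vector too, none of them occurs with probability at least $1/4$. In that case Lemma 3.1(3) shows that the residual test does not stop the run before $z_k$ is found, and

$$\|s_k\|^2=|\rho(z_k)|\ge\frac{\nu_k^2\,\theta_k}{1152\,n\|b_k\|^2}>0. \tag{7.1}$$

If also $\eta_k=\bar\eta$, then $\|b_k\|\le\sqrt n\,(2+1/\bar\eta)\,\nu_k$. Then (7.1) gives $\|s_k\|^2\ge c\,\theta_k$, where $c>0$ depends only on $n$ and $\bar\eta$.

We use Lévy's extension of the Borel–Cantelli lemma. It states that adapted events occur infinitely often, almost surely, on the set where the sum of their conditional probabilities diverges.

Fix $\varepsilon>0$, and consider the event that $\theta_k\ge2\varepsilon$ infinitely often. Almost surely on this event, $s_k\ne0$ for infinitely many of those $k$. For the large ones among them, $\eta_{k+1}=\bar\eta$ and $\theta_{k+1}\ge\varepsilon$. A second application of the lemma gives $\|s_k\|^2\ge c\,\varepsilon$ infinitely often, which contradicts $s_k\to0$. The event is therefore null. Letting $\varepsilon\to0$ along a sequence gives $\limsup_k\theta_k\le0$ almost surely.

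(2) The set of limit points is connected, because the sequence is bounded and $x_{k+1}-x_k\to0$. Since $x^*$ is an isolated stationary point, $x_k\to x^*$.

For large $k$ the matrix $H_k$ is positive definite. By (2.4) all pivots are then positive and $1\times1$. Hence eventually $s_k=0$ and $\eta_k=\|g_k\|$. If $g_k=0$ at such an index, the sequence stays at $x^*$. Otherwise the run ends by the residual test, and

$$\|H_ky_k+g_k\|\le\nu_k\big(2\sqrt n+\tfrac14\big)\le3\|g_k\|^2.$$

Thus $y_k=-H_k^{-1}g_k+O(\|g_k\|^2)$, and Step 3 sets $d_k=y_k$ for large $k$. Moreover,

$$f(x_k+y_k)-f(x_k)=\tfrac12g_k^Ty_k+O(\|g_k\|^3).$$

Since $\gamma<1/2$, the unit step is eventually accepted. Hence $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$. □

**Observation 7.2.** Unlike the convergence to minimizers in [6], Proposition 7.1(1) allows degenerate and nonisolated critical points, and it does not require a small noise level. On the other hand, it is an asymptotic statement and does not compete with the complexity bounds of [6, 19]. By Proposition 6.1, even a fully Gaussian right-hand side cannot make a direction (1.3) retain a fraction of $\lambda_{\min}$ independent of $n$.
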